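Claude

*Autonomous unpublished manuscript*

# EXPONENTIAL ERROR GROWTH IN THE ASYNCHRONOUS HUNGARIAN METHOD

**Abstract**

Bertsekas and Castañon proved that the Hungarian method remains correct when paths and prices computed from outdated information are merged asynchronously, provided complementary slackness holds exactly. We show that, in the worst case, this hypothesis can be relaxed only by an exponentially small amount. With reduced costs as arc lengths and exact arithmetic, the serial and synchronous methods never increase the total violation of complementary slackness. In contrast, we construct a problem with $86m$ persons and benefits 0 or 1, together with starting prices in error by $2^{-m-2}$, on which two asynchronous processors obtain total benefit 0 while the optimum is $m$. We also prove an exponential upper bound, and give an acceptance test that removes the growth. Finally, we show that the labeling rule of Jonker and Volgenant has worst-case error amplification $2^{\Theta(n\log n)}$ for $n$ persons, even on one processor.

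## 1. INTRODUCTION

The Hungarian method [Kuh55] solves the assignment problem by enlarging a partial assignment along shortest augmenting paths, while maintaining object prices that satisfy complementary slackness (CS). Balas, Miller, Pekny, and Toth [BMP89] showed that several paths can be computed in parallel from the same data, and the resulting prices combined by a coordinatewise maximum. Bertsekas and Castañon [BeC89] removed the need for synchronization. They proved that the result of an arbitrarily old computation may be merged in this way, as long as its path is still augmenting.

Both results assume that CS holds exactly. This assumption fails when prices are rounded, or are inherited from an approximate method or a slightly different problem. Ordinarily a small violation is harmless. With integer benefits and $n$ persons, a complete assignment is optimal if each person violates CS by less than $1/n$ [Ber88]. The auction algorithm is built on this fact, and it preserves approximate CS under asynchronous execution [BeC91]. It is natural to expect the theorem of [BeC89] to extend in the same way.

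We show that it does not. The tolerance $1/n$ remains sufficient for the serial and synchronous Hungarian methods, but the worst-case tolerance of the asynchronous method is $2^{-\Theta(n)}$. Our example uses two processors, and each computation misses at most one update. All arithmetic is exact, no iteration is rejected, and every shortest augmenting path is unique. The only noninteger quantity in the data is a single number $\delta$, which is added to some initial prices. The resulting violations double every six iterations.

We also consider the labeling rule of Jonker and Volgenant [JoV87], on which the codes of [BeC89] are based. It agrees with the use of reduced costs when CS holds, but it treats violations differently, and we show that it is unstable even serially. In a double precision example with 69 persons, started from exact CS, nine rounding errors of size 31 cause a loss exceeding $2^{52}$.

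The closest earlier work known to us concerns the avoidance of rounding errors. Althaus and Mehlhorn [AlM98] show that maximum flow codes can fail in floating point arithmetic, and round the input so that the computation becomes exact; see [MeN99] for weighted matching. A recent Jonker–Volgenant solver [SRM26] uses extra working precision to reduce cancellation. We know of no earlier determination of how errors propagate through successive Hungarian iterations. Like Wilkinson's examples for Gaussian elimination [Wil61], ours are worst-case constructions. We choose the starting point and the order of the persons, and we make no claim about typical problems.

Section 2 defines the algorithms for inexact prices and proves the upper bounds. Section 3 gives the asynchronous example. Section 4 gives a stable asynchronous method and analyzes the Jonker–Volgenant rule.

## 2. THE ALGORITHM WITH INEXACT PRICES

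There are $n$ persons and $n$ objects. Person $i$ is *adjacent* to the objects in a set $A(i)$, and obtains benefit $a_{ij}$ from $j\in A(i)$. An *assignment* $S$ is a set of disjoint pairs $(i,j)$ with $j\in A(i)$. If $(i,j)\in S$, we call $i$ the *holder* of $j$. We assume that a complete assignment, one with $n$ pairs, exists. The *loss* of a complete assignment is the amount by which its total benefit falls short of the maximum.

For a price vector $p$, let

$$\pi_i(p)=\max_{j\in A(i)}\{a_{ij}-p_j\},\qquad r_{ij}(p)=\pi_i(p)-a_{ij}+p_j\ge 0 .$$

For $(i,j)\in S$, we call the reduced cost $r_{ij}(p)$ the *violation* at $j$. The pair $(S,p)$ satisfies *$\epsilon$-CS* if all violations are at most $\epsilon$, and CS if they are zero. Its *gap* is

$$G(S,p)=\sum_{(i,j)\in S}r_{ij}(p).$$

The sum $\sum_i\pi_i(p)+\sum_jp_j$ bounds the benefit of every complete assignment. Hence the loss of a complete $S$ is at most $G(S,p)$.

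The *residual graph* has an arc of length $r_{ij}(p)$ from $i$ to each $j\in A(i)$ with $(i,j)\notin S$, and an arc of length zero from each assigned object to its holder. An *augmenting path* is a simple directed path from an unassigned person to an unassigned object. A *shortest path iteration* selects an unassigned person, computes the distances $d_j$ from that person to the objects, and finds a shortest augmenting path $P$ from that person, of length $D$. It returns $P$, the augmented assignment $\hat S$, and the prices

$$\hat p_j=p_j+\max\{0,\,D-d_j\}.\tag{1}$$

In [BeC89] this iteration is considered only under CS, where assigned arcs have length zero. We have kept that length, as the classical labeling process does when it passes a label from an object to its holder. Section 4 discusses a different extension.

To allow errors within an iteration, we define an *$\eta$-iteration* on $(S,p)$ to be any procedure that returns an augmenting path $P$ and prices $\hat p\ge p$, with $\hat p_j=p_j$ for unassigned $j$, such that

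$$\sum_{(i,j)\in S}\big(r_{ij}(\hat p)-r_{ij}(p)\big)^+ +\sum_{(i,j)\in P\setminus S}r_{ij}(\hat p)\le\eta .\tag{2}$$

Here $x^+=\max\{x,0\}$.

**Lemma 1:** A shortest path iteration on any pair $(S,p)$ is a 0-iteration.

**Proof:** The conditions $\hat p\ge p$ and $\hat p_j=p_j$ for unassigned $j$ follow from Eq. (1). Let $\Delta=\hat p-p$ and $(h,j)\in S$. For $j'\in A(h)$ we have $d_{j'}\le d_j+r_{hj'}(p)$, so

$$\Delta_{j'}\ge\Delta_j-r_{hj'}(p),\tag{3}$$

with equality if $(h,j')\in P\setminus S$. Equivalently, $a_{hj'}-\hat p_{j'}\le\pi_h(p)-\Delta_j$, with equality in the same case. Thus $r_{hj}(\hat p)\le r_{hj}(p)$, and $r_{hj'}(\hat p)=0$ if $(h,j')\in P\setminus S$. The first arc of $P$ is treated in the same way, with $D$ in place of $\Delta_j$. **Q.E.D.**

If rounding makes the relations used in this proof accurate only to within $\theta$, the same argument gives Eq. (2) with $\eta=3n\theta$.

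We now recall the asynchronous algorithm of [BeC89]. It maintains a pair $(S(k),p(k))$, $k=1,2,\ldots$. Iteration $k$ is performed on the pair with index $\tau_k\le k$, and returns $P(k)$, $\hat S(k)$, and $\hat p(k)$. It is *compatible* if $P(k)$ is an augmenting path for $S(k)$. In that case $S(k)$ is augmented along $P(k)$ to give $S(k+1)$, and

$$p(k+1)=p(k)\vee\hat p(k),$$

where $\vee$ denotes the coordinatewise maximum. Incompatible iterations change nothing, so in this section we omit them from the numbering. Note that prices never decrease, that assigned persons and objects stay assigned, and that an unassigned object still has its initial price.

An execution is *synchronous* if its iterations are divided into consecutive rounds, and $\tau_k$ is the first index of the round containing $k$. This includes the serial method and the method of [BMP89].

Part (a) of the next lemma is Lemma 3 of [BeC89].

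**Lemma 2:**

(a) If $z\ge x$ and $z_j=x_j$, then $r_{ij}(z)\le r_{ij}(x)$.

(b) Let $f$ be the last object of $P(k)$. If $z\ge\hat p(k)$ and $z_f=\hat p_f(k)$, then

$$G(S(k+1),z)\le G(S(k),z)+\sum_{(i,j)\in P(k)\setminus S(k)}r_{ij}(\hat p(k)).$$

**Proof:** Part (a) follows from $\pi_i(z)\le\pi_i(x)$. For (b), let $h$ be the first person of $P(k)$, and let $B$ be the change in total benefit caused by the augmentation. For every $p$,

$$G(S(k+1),p)-G(S(k),p)=\pi_h(p)+p_f-B.$$

The right side is no larger at $z$ than at $\hat p(k)$. At $\hat p(k)$, the left side is at most the sum of the reduced costs of the new pairs. **Q.E.D.**

We can now bound the growth of $G_k=G(S(k),p(k))$. The proof uses the submodularity of the dual cost, which is standard in discrete convex analysis [Mur03].

**Proposition 1:** Suppose that all iterations are $\eta$-iterations.

(a) In a synchronous execution, $G_{k+1}\le G_1+k\eta$.

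(b) In any execution, $G_{k+1}\le\varphi^k(G_1+2\eta)$, where $\varphi=(1+\sqrt5)/2$.

**Proof:** (a) Suppose that iterations $s,\ldots,k$ all use the pair with index $s$, and let $z=p(k+1)=\hat p(s)\vee\cdots\vee\hat p(k)$. By Lemma 2(a),

$$r_{ij}(z)\le\max_{s\le t\le k}r_{ij}(\hat p(t)).$$

Hence $G(S(s),z)-G_s$ is at most the total of the first sums in Eq. (2) over these iterations. The last object of each path is unassigned under $S(s)$, so Lemma 2(b) applies to each iteration with this $z$. It adds at most the second sums in Eq. (2). Therefore

$$G_{k+1}\le G_s+(k-s+1)\eta,\tag{4}$$

and (a) follows by induction on the rounds.

(b) Write $S=S(k)$, $T=S(\tau_k)$, $x=p(k)$, and $y=\hat p(k)$. Let $z$ and $v$ be the coordinatewise maximum and minimum of $x$ and $y$. Then

$$G(S,z)-G(S,x)=\sum_i\big(\pi_i(z)-\pi_i(x)\big)+\sum_j(z_j-x_j),$$

where the sums run over the persons and objects assigned under $S$. A person unassigned under $T$ contributes at most zero. An object unassigned under $T$ contributes zero, because $y_j=p_j(\tau_k)\le x_j$.

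For the remaining terms, note that $\pi_i(v)=\max\{\pi_i(x),\pi_i(y)\}$ and $\pi_i(z)\le\min\{\pi_i(x),\pi_i(y)\}$. Thus

$$\pi_i(z)-\pi_i(x)\le\pi_i(y)-\pi_i(v),\qquad z_j-x_j=y_j-v_j.$$

It follows that

$$G(S,z)-G(S,x)\le G(T,y)-G(T,v)\le G(T,y).$$

Lemma 2(b) and Eq. (2) now give

$$G_{k+1}\le G_k+G_{\tau_k}+\eta.\tag{5}$$

Let $H_k=\eta+\max_{t\le k}G_t$. Using Eq. (5) if $\tau_k<k$, and Eq. (4) if $\tau_k=k$, we obtain $H_{k+1}\le H_k+H_{k-1}$ for $k\ge2$. Since $H_1\le H_2\le G_1+2\eta$, the result follows. **Q.E.D.**

The case $G_1=\eta=0$ gives the preservation of CS proved in [BeC89]. More generally, suppose that the benefits are integer, that $\eta=0$, and that the initial pair satisfies $\epsilon$-CS. The final assignment is then optimal if $\epsilon<1/n$ in the synchronous case, and if $\epsilon<\varphi^{-n}/n$ in general.

## 3. INSTABILITY OF THE ASYNCHRONOUS ALGORITHM

Equation (5) allows one error to be counted twice, once in the current pair and once in an old copy. We will construct a problem in which this happens repeatedly. We begin with a description of the iteration when the benefits are zero.

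**Lemma 3:** Consider a shortest path iteration from person $i$. Suppose that $i$ and all persons reachable from $i$ have only zero benefits. Define the *weight* of a path to be the sum of the violations of the assigned pairs that it traverses. Let $w_j$ be the least weight of a path from $i$ to $j$, or $\infty$ if there is none, and let

$$\lambda=\min\{p_f+w_f\mid f\text{ is unassigned}\}.$$

Then an augmenting path from $i$ is shortest if and only if its weight plus the price of its last object is $\lambda$. Moreover,

$$\hat p_j=\max\{p_j,\ \lambda-w_j\}.\tag{6}$$

**Proof:** If $h$ holds $j$, then $r_{hj'}(p)=r_{hj}(p)+p_{j'}-p_j$. Summing along a path from $i$ to an object $j$, we find that its length is its weight plus $p_j+\pi_i(p)$. Now apply Eq. (1). **Q.E.D.**

Our problem contains a *chain* of objects. For every two consecutive objects there is a *link person* adjacent to both. To *give a person an outlet of price $C$* means to create a new, initially unassigned object of initial price $C$, adjacent to that person. All benefits are zero until the last step of the construction.

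The execution is divided into stages, with *levels* $C=2,4,6,\ldots$. We say that the current pair is in *configuration* $(q,u,C)$ if some consecutive chain objects can be numbered $1,\ldots,b$, in one of the two directions and with $b\ge6q$, so that:

(i) Each $j<b$ is held by the link person adjacent to $j$ and $j+1$, and this person has no outlet from an earlier stage. The holder of $b$ is adjacent to just one other object, an unassigned outlet of price $C$.

(ii) The prices of $1,\ldots,b$ are less than $C-1$.

(iii) For $j<6q$, the quantity $(p_j-p_{j+1})^+$ equals $u$ if $j\equiv3$ or $5\pmod 6$, and equals zero otherwise.

For $s=1,\ldots,q$, *block* $s$ consists of the objects $6s-5,\ldots,6s$.

A stage starting from this configuration is defined as follows. The holders of 12, 24, and 30 are given outlets of price $C$. Six new persons are then processed in order, with the following adjacencies:

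1. The objects $31,\ldots,b$, and an outlet of price $C-1$.
2. The first objects of blocks $5,\ldots,q-1$.
3. Object 31, and an outlet of price $C+2$.
4. Object 13, and the third objects of blocks $6,\ldots,q-2$.
5. Object 1, and the first objects of blocks $7,\ldots,q-1$.
6. An outlet of price 0.

Although we describe the problem stage by stage, all of it is present from the start. Persons of later stages are unassigned, so they cannot be reached. Outlets given later to persons already introduced will have price at least $C+2$.

We use shortest path iterations with

$$\tau_k=\max\{1,k-1\}.\tag{7}$$

This is the timing of two processors that finish alternately, each taking a new copy immediately after its own update.

**Lemma 4:** If $q\ge9$ and $0<u\le1/8$, a stage transforms configuration $(q,u,C)$ into configuration $(q-8,2u,C+2)$. Each of its iterations has a unique shortest augmenting path and is compatible.

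**Proof:** Let $Z_s$ be the pair after $s$ iterations of the stage. For $s\ge2$, iteration $s$ uses $Z_{s-2}$. The sixth person of each stage is isolated from the rest of the problem, so we may regard iteration 1 as using $Z_0$.

We will see that the prices of $1,\ldots,b$ and the values of $\lambda$ stay at most $C+4u<C+1$. Outlets of price at least $C+2$ therefore affect neither the violations at these objects nor the choice of paths. In particular, the quantities in (iii) are the violations in $Z_0$.

We say that a block has *pattern* $(x_1,\ldots,x_6)$ if its prices are $C+x_1u,\ldots,C+x_6u$. Table 1 summarizes the calculation, each step of which is an application of Lemma 3.

**Table 1:** Prices and violations in each of the blocks $7,\ldots,q-2$

| Pair | Other chain object of the holder of $j$ | Pattern | Violations divided by $u$ |
|---|---|---|---|
| $Z_0$ | $j+1$ | prices below $C-1$ | $(0,0,1,0,1,0)$ |
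| $Z_1$ | $j+1$ | prices equal to $C-1$ | $(0,0,0,0,0,0)$ |
| $Z_2$ | $j+1$ | $(2,2,2,1,1,0)$ | $(0,0,1,0,1,0)$ |
| $Z_3$ | $j-1$ | $(2,2,2,1,1,0)$ | $(2,0,0,0,0,0)$ |
| $Z_4$ | $j-1$ | $(2,2,4,3,3,2)$ | $(0,0,2,0,0,0)$ |
| $Z_5$ | $j-1$ | $(4,2,4,3,3,2)$ | $(2,0,2,0,0,0)$ |

*Iteration 1, on $Z_0$.* The person's own outlet has price $C-1$, and every other reachable unassigned object has price at least $C$. Thus $\lambda=C-1$, and the person takes that outlet. The prices of $31,\ldots,b$ become $C-1$, so the violations at these objects vanish.

*Iteration 2, on $Z_0$.* The path through $25,\ldots,30$ to the outlet of the holder of 30 has weight $2u$. Every path to the outlet of the holder of $b$ crosses blocks $q-1$ and $q$, and has weight at least $4u$. Hence the first path is chosen, and $\lambda=C+2u$.

The weights $w_j$ are $(0,0,0,1,1,2)u$ in each of the blocks $5,\ldots,q-1$. They are $(2,2,2,3,3,4)u$ in block $q$, and at least $4u$ beyond it. In $Z_2$, therefore, blocks $5,\ldots,q-1$ have pattern $(2,2,2,1,1,0)$, and block $q$ has pattern $(0,0,0,-1,-1,-2)$; here we use $C-2u>C-1$. The objects $6q+1,\ldots,b$ have prices at most $C$. In particular, (iii) holds again for $31\le j<6q$.

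*Iteration 3, on $Z_1$.* This copy has no violations at $31,\ldots,b$. Thus $\lambda=C$, the path runs through $31,\ldots,b$ to the outlet of the holder of $b$, and $\hat p_j=C$ on these objects.

In $Z_3$, blocks $6,\ldots,q-1$ keep their pattern, and the subsequent objects up to $b$ have price $C$. The third person holds 31, with zero violation. Each $j$ with $31<j\le b$ is now held by the link person adjacent to $j-1$ and $j$, so its violation is $(p_j-p_{j-1})^+$. This equals $2u$ at the first objects of blocks $7,\ldots,q-1$, and zero elsewhere.

None of these three iterations changes the holders, prices, or violations of $1,\ldots,24$.

*Iteration 4, on $Z_2$.* The path through $13,\ldots,24$ to the outlet of the holder of 24 has weight $4u$. A path that instead continues from 24 to 25 has already accumulated weight $4u$, and needs at least another $4u$ to reach the outlet of the holder of $b$. Every other path to that outlet has weight at least $6u$, collected in the last three blocks. Hence the first path is chosen, and $\lambda=C+4u$.

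The weights are $(4,4,0,1,1,2)u$ in block 6, and $(2,2,0,1,1,2)u$ in blocks $7,\ldots,q-2$. By Eq. (6), all of these blocks have pattern $(2,2,4,3,3,2)$ in $Z_4$.

*Iteration 5, on $Z_3$.* The outlets of the holders of 12 and 24 are reached with weights $4u$ and $8u$, respectively. All other reachable unassigned objects have price at least $C+2$. Hence the path through $1,\ldots,12$ is chosen, and $\lambda=C+4u$.

In this copy, paths among $31,\ldots,b$ run toward lower numbers, and paths through 25 have weight at least $8u$. The weights are therefore $2u$ throughout block 6, and $(0,2,2,2,2,2)u$ in blocks $7,\ldots,q-2$. The returned patterns are $(2,2,2,2,2,2)$ and $(4,2,2,2,2,2)$, respectively. In $Z_5$, block 6 has pattern $(2,2,4,3,3,2)$, and blocks $7,\ldots,q-2$ have pattern $(4,2,4,3,3,2)$.

The sixth person takes its outlet. The six paths are disjoint, so all the iterations are compatible.

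For $37\le j\le6(q-2)$, the quantity $(p_j-p_{j-1})^+$ now equals $2u$ if $j\equiv1$ or $3\pmod6$, and zero otherwise. Retain the objects $31\le j<6(q-2)$, and give object $j$ the new number $6(q-2)-j$. The residues 1 and 3 become 5 and 3. The last object has number $6(q-8)+5$, and is held by the third person, whose outlet has price $C+2$. All retained objects have prices below $C+1$. This is configuration $(q-8,2u,C+2)$. **Q.E.D.**

In words, iteration 1 hides the violations from iteration 3, and iteration 2 restores them. The chain is then reversed with the violations still present. Iterations 4 and 5 see them in opposite orientations and reproduce them at different objects, and the coordinatewise maximum keeps both copies.

We are now ready for the main result.

**Proposition 2:** For every $m\ge1$ there exist a problem with $n=86m$ and benefits in $\{0,1\}$, an initial pair with integer prices satisfying CS, a set $J$ of assigned objects, and an order of the unassigned persons, with the following properties. Add $\delta$ to the prices of the objects in $J$, and run the asynchronous algorithm with exact shortest path iterations and the timing (7).

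(a) If $0<\delta\le2^{-m-2}$, the initial pair satisfies $\delta$-CS, and

$$G_1=26m\delta,\qquad G_{6m+1}\ge10m\,2^m\delta.$$

(b) If $\delta=2^{-m-2}$, every iteration has a unique shortest augmenting path and is compatible. The final assignment has total benefit 0, while the optimal total benefit is $m$.

**Proof:** Take a chain of $78m$ objects of price zero. Assign each $j<78m$ to the link person adjacent to $j$ and $j+1$. Assign the last object to an additional person, who has an outlet of price 2. Let $J$ consist of the $26m$ chain objects congruent to 3 or 5 modulo 6.

After the perturbation, the violation is $\delta$ on $J$ and zero elsewhere, and we have configuration $(13m,\delta,2)$. By Lemma 4, $m$ stages lead to configuration $(5m,2^m\delta,C)$, with $C=2m+2$. This proves (a).

To complete the problem, divide the numbered objects into $m$ consecutive *segments* of five blocks each, and extend the last segment to $b$. For $s<m$, give the holder of the last object of segment $s$ an outlet $f_s$ of price $C$. Let $f_m$ be the existing outlet of the holder of $b$. For each $s$, introduce two persons:

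- Person $y_s$ is adjacent to the first object of segment $s$, and to a new outlet $o_s$ of price $C+2$.
- Person $z_s$ is adjacent to $f_s$ and $o_s$, and has benefit 1 for $o_s$.

These $m$ benefits are the only nonzero ones. There are $78m+6m+2m=86m$ persons, and equally many objects. We process $y_m,\ldots,y_1$, and then the persons $z_s$.

Let $\delta=2^{-m-2}$, so that each segment contains ten violations of size $1/4$. The iteration of $y_s$ cannot reach a segment numbered below $s$. Hence segment $s$ is unchanged in the copy used by $y_s$, and any path from $y_s$ to an object $f_t$ has weight at least $5/2$. Since $C+2<C+5/2$, Lemma 3 shows that $y_s$ takes $o_s$.

Next, the arc from $z_s$ to the unassigned object $f_s$ has reduced cost zero, while the arc to $o_s$ has reduced cost at least 1. Thus $z_s$ takes $f_s$. All these iterations are compatible, and the final benefit is 0.

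On the other hand, for every $s$ we can move $y_s$ to the first object of segment $s$, move each holder in that segment one place forward, the last of them to $f_s$, and give $o_s$ to $z_s$. This yields benefit $m$, which is the maximum possible. **Q.E.D.**

Adding isolated person-object pairs extends the example to every $n\ge86$. Consider the supremum of those $\epsilon$ for which initial $\epsilon$-CS guarantees an optimal result, for integer benefits and exact asynchronous shortest path iterations. By Propositions 1 and 2, it lies between

$$\varphi^{-n}/n\qquad\text{and}\qquad2^{-\lfloor n/86\rfloor-2}.$$

We have not determined the best constant in the exponent. For comparison, when $m\ge6$ the initial gap in Proposition 2(b) is less than 1, so every synchronous execution from the same perturbed pair finds an optimal assignment.

The nonzero outlet prices are only a convenience. Subtracting the unperturbed initial price of each object from its price and from all its benefits changes neither the paths nor the loss. We then have integer benefits of magnitude at most $2m+4$, and initial prices in $\{0,\delta\}$.

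## 4. OTHER IMPLEMENTATIONS

We now examine two changes to the algorithm. Neither has any effect when CS holds exactly. The first removes the exponential growth, while the second produces faster growth without any parallelism.

### A Stable Asynchronous Algorithm

Call a compatible iteration $k$ *safe* if every pair $(i,j)$ of the assignment that it would produce satisfies at least one of the conditions

$$(i,j)\in S(k)\ \text{ and }\ p_j(k)\ge\hat p_j(k),$$

$$(i,j)\in\hat S(k)\ \text{ and }\ \hat p_j(k)\ge p_j(k).$$

Thus each assigned object must obtain its holder and its price from the same copy. The test takes $O(n)$ comparisons, as does the merge itself.

**Proposition 3:** Suppose that the initial pair satisfies $\epsilon$-CS, that all iterations are $\eta$-iterations, and that only safe iterations are accepted. After $m$ acceptances, the current pair satisfies $(\epsilon+m\eta)$-CS. If $\tau_k\to\infty$, where rejected iterations are now counted, the algorithm terminates with loss at most $n(\epsilon+n\eta)$.

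**Proof:** By Eq. (2), the largest violation of $(\hat S(k),\hat p(k))$ exceeds that of the pair with index $\tau_k$ by at most $\eta$. By Lemma 2(a), each violation after a safe merge is bounded by a violation in one of the two merged pairs. The first assertion follows by induction.

An iteration performed on the current pair is safe. If acceptances stopped before termination, the condition $\tau_k\to\infty$ would eventually produce such an iteration, a contradiction. **Q.E.D.**

With exact shortest path iterations and initial CS, every compatible iteration is safe. This is established in Lemma 2(b) of [BeC89] and in case (2) of the proof of Proposition 1 there. In the example of Section 3, the test rejects the third iteration.

### The Labeling Rule of Jonker and Volgenant

The shortest path phase of [JoV87] does not evaluate $\pi_h(p)$. It uses instead the value $a_{hj}-p_j$ of the object $j$ held by $h$. A step from $j$ to another object $j'\in A(h)$ then has length

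$$\ell(j,j')=(a_{hj}-p_j)-(a_{hj'}-p_{j'}),$$

which can be negative when CS fails.

A *JV iteration* from person $i$ starts with labels $d_j=p_j-a_{ij}$ for $j\in A(i)$, and $d_j=\infty$ otherwise. It repeatedly selects an unscanned object $j$ of least label. If $j$ is assigned, it is *scanned*: for each other unscanned object $j'$ adjacent to its holder, we set

$$d_{j'}:=\min\{d_{j'},\ d_j+\ell(j,j')\}.$$

If $j$ is unassigned, we put $D=d_j$, augment along the path that produced this label, and add $D-d_{j'}$ to the price of each scanned object $j'$. We consider serial executions only, with arbitrary tie-breaking.

For the lower bound, fix $K\ge4$ and $\gamma\ge0$. The *core* consists of two rows of objects, $X_1,\ldots,X_{2K}$ and $Y_1,\ldots,Y_{2K}$. Each has a holder, with benefit zero for that object and for the next one in its row. The holder of the last object of each row is also adjacent to all odd-numbered objects of the other row, with benefit $-\gamma$.

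A *bidder* is a new person who has an outlet of price and benefit zero, and is adjacent to some core objects. During a bidder's iteration, we call $p_j-d_j$ the *offer* at $j$. The initial offers are the bidder's benefits. Scanning an object passes its offer to the unscanned successors, reduced by $\gamma$ when it crosses between the rows, and each object keeps its largest offer. If the iteration ends at the bidder's outlet, then $D=0$, and the price of each scanned object becomes its offer.

**Lemma 5:** Let $u>0$. Suppose that all core prices are less than $c-\gamma$, and that

$$p(X_{2l-1})-p(X_{2l})>u,\qquad l=1,\ldots,K.\tag{8}$$

There are two bidders whose iterations end at their own outlets, after which the same hypotheses hold with the rows interchanged and with

$$u'=(K-1)u,\qquad c'=c+(K+1)u+\gamma.$$

**Proof:** Let $\sigma=u/(2K+2)$. For $l=1,\ldots,K$, the first bidder offers

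$$c+(K-l+1)u\ \text{ at }X_{2l-1},\qquad c+(K-l)u\ \text{ at }X_{2l},$$

and $c-\gamma+2l\sigma$ at both $Y_{2l-1}$ and $Y_{2l}$. All core labels are negative, so the whole core is scanned. The only steps that could increase an offer go from $X_{2l-1}$ to $X_{2l}$. By Eq. (8), however, $X_{2l}$ has the smaller label and is scanned first. No offer changes, and these offers become the prices.

The second bidder offers the current price plus $2\sigma$ at each $Y_{2l}$, and offers $T=c+Ku+\sigma$ at $X_1$. The objects $Y_{2l}$ have label $-2\sigma$, and the offers that they pass on do not exceed the prices of their successors. Thus they are all scanned first, followed by $X_1$, whose label is $-\sigma$.

The offer $T$ now passes along row $X$, and reaches every $Y_{2l-1}$ as $T-\gamma$. Each of these objects acquires a negative label when it receives this offer, and is scanned. The objects $Y_{2l}$ are not revisited. Therefore the new prices satisfy

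$$p(Y_{2l-1})-p(Y_{2l})=Ku+\sigma-(2l+2)\sigma>(K-1)u.$$

All core prices are at most $T<c'-\gamma$. **Q.E.D.**

**Proposition 4:** In exact arithmetic:

(a) A JV iteration transforms a pair satisfying $\epsilon$-CS into a pair satisfying $n\epsilon$-CS.

(b) For all $K\ge4$, $m\ge1$, and $\epsilon>0$, there exist a problem with $n=4K+2m+2$, a pair satisfying $\epsilon$-CS, and an order of the persons, for which serial JV iterations end with loss at least $(K-1)^m\epsilon$.

Consequently, the worst-case ratio of the final loss to $\epsilon$ is $2^{\Theta(n\log n)}$.

**Proof:** (a) Let $e_j=d_j$ for scanned objects, and $e_j=D$ for the others. Then $e_j$ is at most the final label of $j$, and the price update changes $\ell(j,j')$ into $\ell(j,j')+e_j-e_{j'}$. This is nonnegative if $j$ was scanned while $j'$ was unscanned.

In all other cases, $e_j\ge e_{j'}-(n-1)\epsilon$. Indeed, all lengths are at least $-\epsilon$, so the least unscanned label falls by at most $\epsilon$ per scan. Hence every new length is at least $-n\epsilon$. The new lengths along the augmenting path are zero, so each reassigned person moves to an equally good object. Finally, person $i$ has $\hat p_j-a_{ij}\ge D$ for all $j\in A(i)$, with equality at the first object of the path.

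(b) Let $\gamma=0$. Give price $\epsilon$ to the objects $X_{2l-1}$, and price zero to all others. Apply Lemma 5 $m$ times, starting with $u_0=\epsilon/2$ and $c_0=2\epsilon$. Let $u=(K-1)^mu_0$ and $c$ be the final parameters, and name the rows so that Eq. (8) holds.

Give the holder of $X_{2K}$ an outlet $f$ of price zero and benefit $-(c+u)$. Introduce a person $y$ who acts as the first bidder of Lemma 5, with outlet $o$. The offer at $X_{2K}$ never exceeds $c$, in this iteration or an earlier one. Thus the label of $f$ is always positive, and $f$ does not affect these iterations. The last person $z$ has benefit zero for $f$ and $-u$ for $o$, and takes $f$.

We can improve the final assignment by moving $y$ to $X_1$, shifting the holders along row $X$ to $f$, and giving $o$ to $z$. The gain is

$$(c+Ku)-(c+u)-u=(K-2)u\ge(K-1)^m\epsilon.\tag{9}$$

For the last assertion, (a) bounds the loss by $n^{n+1}\epsilon$. For the lower bound, use (b) with $K=m=\lfloor(n-2)/6\rfloor$ and add isolated pairs. **Q.E.D.**

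The initial violations need not be supplied from outside, since rounding can create them.

**Proposition 5:** Suppose that JV iterations are executed in IEEE double precision, with rounding to nearest, and that $\ell(j,j')$ and $D-d_j$ are evaluated before being added to a label or a price. There exist a problem with $n=69$, an initial pair satisfying CS exactly, and an order of the persons, for which the final loss exceeds $2^{52}$ and also $\frac1{60}\max|a_{ij}|$. All data are exactly representable integers.

**Proof:** Take $K=9$ and $\gamma=425$. Let $p(X_s)=33\lfloor s/2\rfloor$, and let all other prices be zero. The steps from $X_{18}$ to row $Y$ have length 128. All other lengths are also nonnegative, so CS holds.

The first person has benefit $-2^{58}$ for $X_1$, and benefit $-2^{58}-640$ for an outlet. Floating point numbers in $[2^{58},2^{59})$ are spaced 64 apart, so each of the nine steps of length 33 increases the label by 64. The computed label of $X_s$ is therefore $2^{58}+64\lfloor s/2\rfloor$, and the odd objects of row $Y$ receive the label $2^{58}+704$. The search scans row $X$ and ends at the outlet, giving

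$$p(X_s)=640-31\lfloor s/2\rfloor.$$

The hypotheses of Lemma 5 now hold with $u_0=20$ and $c_0=1100$.

Continue as in Proposition 4(b), with $m=15$. Since $m$ is odd, the outlet $f$ is attached to the original row $Y$, and does not affect the first iteration. There are $36+1+30+2=69$ persons. The final parameters satisfy $u=20\cdot2^{45}$ and $c<3u/2$, and every value of $\sigma$ is a power of 8. All quantities computed after the first iteration are thus integers of magnitude less than $11u<2^{53}$, so no further rounding occurs. By the calculation in Eq. (9), the loss is at least $7u=140\cdot2^{45}$, while $\max|a_{ij}|=2^{58}+640$. **Q.E.D.**
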